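# A direct proof of the $H_\infty$ consensus estimation theorem for Markovian switching networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper revisits a theorem of Ugrinovskii on distributed estimation of a linear plant over a network driven by a finite Markov chain. The theorem assumes that certain rank constrained LMIs are feasible. It produces observers whose gains depend on local network states only, and which attain a prescribed $H_\infty$ level of disagreement and converge, in mean square and with probability 1, under nonanticipating disturbances of finite mean energy. We give a short, complete proof with the same hypotheses and constants. The dissipation inequality is obtained by evaluating the main LMI of each node at one explicit vector, and it is averaged using the ordinary product rule. Convergence with probability 1 then follows path by path, because the error and its derivative are square integrable. The auxiliary estimation problem, the Riccati-type inequalities and the supermartingale convergence theorem of the original proof are not needed.

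*Key words:* Distributed robust estimation, $H_\infty$ consensus, Markov jump systems, dissipation inequalities.

## 1 Introduction

When the links and sensors of an observer network fail and recover at random, it is natural to model its configuration by a Markov chain and to switch the observer gains with that chain [9]. A node, however, sees only its own sensor and incoming links, and this partial view need not be Markovian. Ugrinovskii [12, Theorem 2] showed that the partial view is enough for robust estimation, provided a collection of linear matrix inequalities (LMIs) and rank constraints is feasible. That result combines the $H_\infty$ consensus filters of [11] with the gain averaging method of Xiong, Ugrinovskii and Petersen [14]. The same type of performance criterion was later used for round-robin communication [13]; see [3] for a recent survey of distributed estimation.

The only proof of the theorem known to us is the one in [12]. It first solves a different estimation problem, in which the filters know the global state and are subject to three families of perturbations. Multipliers are attached to the perturbation constraints, and squares are completed to reach a Riccati-type expression. This expression is compared with the LMIs, and the node inequalities are combined by a vector dissipativity argument [5]. The Dynkin formula is then applied to the joint Markov process of errors and network states. Finally, convergence with probability 1 is deduced from a continuous-time version of the Robbins–Siegmund theorem, which is justified by analogy with the discrete-time case [7].

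The purpose of this paper is to prove the same theorem by more elementary means, with all computations included. There are three simplifications.

First, we work with the filters that are actually implemented, and treat the sensor and the incoming links of a node as a single measurement channel. The LMI is used as it stands. We evaluate it at a vector made of the errors, the part of the disturbance that the node does not measure, and the signals caused by averaging the gains. Pythagoras' theorem and a sum over the links then give the dissipation inequality.

Second, we pass to expectations by writing the jumping Lyapunov matrix as the conditional expectation of a matrix with Lipschitz paths. The product rule of ordinary calculus then suffices, and the errors and network states need not be jointly Markov.

Third, we obtain convergence with probability 1 without any stochastic convergence theorem. It is pointed out in [12] that square integrability of a trajectory does not, in general, force it to tend to zero. Here, however, the error equation is linear with bounded coefficients, so the derivative of the error is square integrable too, and this is enough.

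The design conditions, the storage function and the dissipation inequality itself are those of [12]. The idea of regarding an averaged gain as a bounded perturbation of a global gain comes from [14]. Our tools are also classical. Reading an LMI as a quadratic form in the system's signals is standard [1], as is separating the measured part of the disturbance in $H_\infty$ filtering (cf. [6]). Lemma 2 below is an elementary case of integration by parts for martingales [8, Section 1.2]. The fact that $f,\dot f\in L_2$ implies $f(t)\to0$ appears in [2, p. 237] and [10]; see also [4]. Our contribution is the shorter route to the theorem, and none of these sources is needed to check it.

Section 2 sets up the estimation problem. Section 3 states the dissipation inequality, which is verified in the Appendix. The theorem is stated and proved in Section 4.

**Notation.** A prime denotes transposition. We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and put $\|x\|_P^2=x'Px$. The operations $\operatorname{col}(\cdot)$ and $\operatorname{diag}[\cdot]$ arrange blocks vertically and diagonally. The vector of $m$ ones is $\mathbf 1_m$, the Kronecker product is $\otimes$, and $\star$ marks a block determined by symmetry. Inequalities between symmetric matrices refer to their quadratic forms.

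## 2 Problem formulation

### 2.1 The switching network

The network has nodes $1,\dots,N$ and global states $k\in\mathcal I=\{1,\dots,M\}$. Its state $\eta(t)$ is a right-continuous Markov chain relative to a filtration $\{\mathcal F_t\}$, with rate matrix $\Lambda=[\lambda_{kl}]$. That is, $\eta$ is adapted and

$$
\mathsf P(\eta(t)=l\mid\mathcal F_s)=[\exp((t-s)\Lambda)]_{\eta(s),l},\qquad s\le t. \tag{1}
$$

Probabilities $\mathsf P$ and expectations $\mathsf E$ refer to an arbitrary fixed initial state $\eta(0)=m_0$.

In state $k$, node $i$ receives data from a set $\mathbf V_i^k$ of other nodes and uses sensor matrices $C_i^k,D_i^k,\bar D_i^k$. This set and these matrices depend on $k$ only through the *local state* $\Phi_i(k)$. Node $i$ knows $\eta_i(t)=\Phi_i(\eta(t))$, but need not know $\eta(t)$. Its in-degree and out-degree are

$$
p_i^k=|\mathbf V_i^k|,\qquad q_i^k=|\{m:i\in\mathbf V_m^k\}|.
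$$

### 2.2 The distributed estimation problem

The plant, the measurement at node $i$, and the message which node $i$ receives from node $j$ are

$$
\begin{aligned}
\dot x&=Ax+B_2\xi,\qquad x(0)=x_0\in\mathbf R^n,\\
y_i&=C_i^{\eta}x+D_i^{\eta}\xi+\bar D_i^{\eta}\xi_i,\\
v_{ij}&=H_{ij}\hat x_j+G_{ij}w_{ij}.
\end{aligned} \tag{2}
$$

The disturbances $\xi,\xi_i\in L_2[0,\infty)$ are deterministic. The $w_{ij}$ are adapted processes, taken as usual in progressively measurable versions, with $\mathsf E\int_0^\infty\|w_{ij}\|^2dt<\infty$. As in [12], we assume

$$
E_i^k\triangleq D_i^k(D_i^k)'+\bar D_i^k(\bar D_i^k)'>0,\qquad F_{ij}\triangleq G_{ij}G_{ij}'>0 .
$$

The estimates are generated by filters whose gains are indexed by the local state:

$$
\dot{\hat x}_i=A\hat x_i+\tilde L_i^{\eta_i}(y_i-C_i^\eta\hat x_i)+\sum_{j\in\mathbf V_i^\eta}\tilde K_{ij}^{\eta_i}(v_{ij}-H_{ij}\hat x_i),\qquad \hat x_i(0)=0. \tag{3}
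$$

The errors $e_i=x-\hat x_i$ are therefore locally absolutely continuous, start at $x_0$, and satisfy

$$
\begin{aligned}
\dot e_i={}&Ae_i+B_2\xi-\tilde L_i^{\eta_i}\big(C_i^\eta e_i+D_i^\eta\xi+\bar D_i^\eta\xi_i\big)\\
&-\sum_{j\in\mathbf V_i^\eta}\tilde K_{ij}^{\eta_i}\big(H_{ij}e_i+G_{ij}w_{ij}-H_{ij}e_j\big).
\end{aligned} \tag{4}
$$

Put $e=\operatorname{col}(e_1,\dots,e_N)$. We always take $\dot e$ to be given by the right-hand side of (4), so both $e$ and $\dot e$ are adapted. Collect the disturbances currently acting at node $i$ into

$$
d_i=\operatorname{col}\big(\xi,\xi_i,(w_{ij})_{j\in\mathbf V_i^\eta}\big),\qquad d=\operatorname{col}(d_1,\dots,d_N).
$$

Equation (4) is linear and its coefficients take finitely many values. Hence, for some constant $c_0$,

$$
\|\dot e\|\le c_0(\|e\|+\|d\|). \tag{5}
$$

The disagreement of the estimates and the size of the uncertainty are measured by

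$$
\Psi^k(\hat x)=\frac1N\sum_{i=1}^N\sum_{j\in\mathbf V_i^k}\|\hat x_j-\hat x_i\|^2,\qquad
\mu_P=\|x_0\|_P^2+\frac1N\,\mathsf E\int_0^\infty\|d\|^2dt .
$$

These are the quantities used in [12]. Note that $\Psi^k(\hat x)=\Psi^k(e)$.

**Definition 1.** The filters (3) *solve the distributed estimation problem*, with level $\gamma>0$ and weight $P=P'>0$, if the following hold for every $x_0$ and every node $i$.

(i) If $d\equiv0$, then $\mathsf E\|e_i(t)\|^2\le c\exp(-\epsilon t)$ for some $c,\epsilon>0$, and $e_i(t)\to0$ with probability 1.

(ii) For all disturbances described above,

$$
\mathsf E\int_0^\infty\Psi^{\eta(t)}(\hat x(t))\,dt\le\gamma^2\mu_P. \tag{6}
$$

(iii) For all such disturbances, $\mathsf E\int_0^\infty\|e_i\|^2dt<\infty$, and $e_i(t)\to0$ with probability 1.

## 3 A pathwise dissipation inequality

Fix constants $\gamma>0$, $\delta_i>0$, $\alpha_i$ and $\beta_{ij}$. The first group of design conditions in [12] concerns symmetric matrices $X_i^k>0$ and positive scalars $\tau_i^k,\theta_{ij}^k,\vartheta_{ij}^k$. For all $i$, $k$ and $j\in\mathbf V_i^k$ it requires

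$$
\gamma^2I-\tau_i^k\alpha_i^2E_i^k>0,\qquad \gamma^2I-\theta_{ij}^k\beta_{ij}^2F_{ij}>0, \tag{7}
$$

$$
\mathcal M_i^k\triangleq
\begin{bmatrix}
Q_i^k&\star&\star&\star&\star\\
N_i^k&-\gamma^2I&\star&\star&\star\\
S_i^k&0&-\gamma^2I&\star&\star\\
\mathbf 1_{1+2p_i^k}\otimes X_i^k&0&0&-\mathbf T_i^k&\star\\
(\Xi_i^k)'&0&0&0&-Z_i^k
\end{bmatrix}<0. \tag{8}
$$

To define the blocks, let

$$
\bar A_i^k=A-B_2(D_i^k)'(E_i^k)^{-1}C_i^k,\qquad
\Gamma_i^k=\sum_{l=1}^M\lambda_{kl}X_i^l,\qquad
\pi_i^k=\frac{2\delta_i}{q_i^k+1}.
$$

With $j$ running through $\mathbf V_i^k$ in a fixed order, they are

$$
\begin{aligned}
Q_i^k={}&X_i^k\bar A_i^k+(\bar A_i^k)'X_i^k+2\delta_iX_i^k+\Gamma_i^k+(p_i^k+q_i^k)I
+\sum_{m:\,i\in\mathbf V_m^k}\vartheta_{mi}^k\beta_{mi}^2H_{mi}'H_{mi}\\
&-\gamma^2(C_i^k)'(E_i^k)^{-1}C_i^k-\gamma^2\sum_jH_{ij}'F_{ij}^{-1}H_{ij},\\
N_i^k={}&\big(I-(D_i^k)'(E_i^k)^{-1}D_i^k\big)B_2'X_i^k,\\
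S_i^k={}&-(\bar D_i^k)'(E_i^k)^{-1}D_i^kB_2'X_i^k,\\
\mathbf T_i^k={}&\operatorname{diag}\big[\tau_i^k,(\theta_{ij}^k)_j,(\vartheta_{ij}^k)_j\big]\otimes I_n,\\
(\Xi_i^k)'={}&\operatorname{col}\big((\gamma^2H_{ij}'F_{ij}^{-1}H_{ij}-I)_j\big),\\
Z_i^k={}&\operatorname{diag}\big[(\pi_j^kX_j^k)_j\big].
\end{aligned}
$$

These are conditions (14) and (15) in the arXiv version of [12], with the dimensions of the fourth block row written so as to match its $1+2p_i^k$ multipliers. If $\mathbf V_i^k$ is empty, the last block row and column are absent.

A solution of (7), (8) determines the *global* gains

$$
K_{ij}^k=\gamma^2(X_i^k)^{-1}H_{ij}'F_{ij}^{-1},\qquad
L_i^k=\big[\gamma^2(X_i^k)^{-1}(C_i^k)'+B_2(D_i^k)'\big](E_i^k)^{-1}. \tag{9}
$$

Write $X^k=\operatorname{diag}[X_1^k,\dots,X_N^k]$ and $\Gamma^k=\sum_l\lambda_{kl}X^l$, and let $\epsilon=\min_{i,k}\pi_i^k>0$.

**Lemma 1.** *Let (7) and (8) hold. Suppose the gains of the filters (3) satisfy*

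$$
\|L_i^k-\tilde L_i^{\Phi_i(k)}\|^2\le\alpha_i^2,\qquad
\|K_{ij}^k-\tilde K_{ij}^{\Phi_i(k)}\|^2\le\beta_{ij}^2 \tag{10}
$$

*for all $i$, $k$ and $j\in\mathbf V_i^k$. Then, along every trajectory of (4),*

$$
2e'X^\eta\dot e+e'\Gamma^\eta e+\epsilon\,e'X^\eta e+N\Psi^\eta(e)\le\gamma^2\|d\|^2. \tag{11}
$$

The lemma is purely algebraic, and the Appendix contains the whole calculation.

## 4 The main result

We first check that the first two terms of (11) average to the derivative of $\mathsf E[e'X^\eta e]$.

**Lemma 2.** *For any gains in (3), the function $\varphi(t)=\mathsf E[e(t)'X^{\eta(t)}e(t)]$ is finite, and*

$$
\varphi(t)=\varphi(0)+\int_0^t\mathsf E\big[2e'X^\eta\dot e+e'\Gamma^\eta e\big]\,ds. \tag{12}
$$

*Proof.* Fix $t$. By (5) and Gronwall's inequality,

$$
\sup_{s\le t}\|e(s)\|\le\exp(c_0t)\Big(\|e(0)\|+c_0\int_0^t\|d\|\,ds\Big).
$$

The right-hand side has a finite second moment. Thus $\varphi(t)<\infty$ and, by (5) again, $\mathsf E\int_0^t(\|e\|^2+\|\dot e\|^2)\,ds<\infty$.

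For $0\le s\le t$ define the bounded symmetric matrix

$$
W(s)=X^{\eta(t)}-\int_s^t\Gamma^{\eta(u)}du .
$$

Since $\exp((t-s)\Lambda)-\int_s^t\exp((u-s)\Lambda)\Lambda\,du=I$, property (1) gives $\mathsf E[W(s)\mid\mathcal F_s]=X^{\eta(s)}$. The paths of $W$ are Lipschitz, so the ordinary product rule yields

$$
e(t)'X^{\eta(t)}e(t)=e(0)'W(0)e(0)+\int_0^t\big(2e'W\dot e+e'\Gamma^\eta e\big)\,ds .
$$

Take expectations and apply Fubini's theorem. Because $e(s)$ and $\dot e(s)$ are $\mathcal F_s$-measurable, $W(s)$ can be replaced by $X^{\eta(s)}$ under the expectation. This gives (12). $\square$

The local gains will be averages of the global ones. Let $\bar\lambda_1,\dots,\bar\lambda_M\ge0$ be weights for which the denominators in

$$
\rho_{il}=\frac{\bar\lambda_l}{\sum_{m:\,\Phi_i(m)=\Phi_i(l)}\bar\lambda_m}
$$

are positive. In [12], $\bar\lambda$ is the invariant distribution of an irreducible chain $\eta$; the proof does not depend on that choice. The remaining design conditions involve further symmetric matrices $Y_i^k>0$:

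$$
\begin{bmatrix}\alpha_i^2I&\Delta_i^{L,k}\\ \star&I\end{bmatrix}>0,\qquad
\begin{bmatrix}\beta_{ij}^2I&\Delta_{ij}^{K,k}\\ \star&I\end{bmatrix}>0, \tag{13}
$$

$$
\operatorname{rank}\begin{bmatrix}Y_i^k&I\\ I&X_i^k\end{bmatrix}\le n, \tag{14}
$$

where

$$
\begin{aligned}
\Delta_i^{L,k}&=\gamma^2\sum_{l:\,\Phi_i(l)=\Phi_i(k)}\rho_{il}\big[Y_i^k(C_i^k)'(E_i^k)^{-1}-Y_i^l(C_i^l)'(E_i^l)^{-1}\big],\\
\Delta_{ij}^{K,k}&=\gamma^2\sum_{l:\,\Phi_i(l)=\Phi_i(k)}\rho_{il}\big[Y_i^k-Y_i^l\big]H_{ij}'F_{ij}^{-1}.
\end{aligned}
$$

**Theorem 1** (Ugrinovskii [12, Theorem 2]). *In the setting of Section 2, let $\gamma>0$, $\delta_i>0$, $\alpha_i$ and $\beta_{ij}$ be given. Assume that symmetric matrices $X_i^k,Y_i^k>0$ and positive scalars $\tau_i^k,\theta_{ij}^k,\vartheta_{ij}^k$ satisfy (7), (8), (13) and (14) for all $i$, $k$ and $j\in\mathbf V_i^k$. Define $K_{ij}^k$ and $L_i^k$ by (9) with $Y_i^k$ in place of $(X_i^k)^{-1}$, and for each local state $k_i$ set*

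$$
\tilde K_{ij}^{k_i}=\sum_{l:\,\Phi_i(l)=k_i}\rho_{il}K_{ij}^l,\qquad
\tilde L_i^{k_i}=\sum_{l:\,\Phi_i(l)=k_i}\rho_{il}L_i^l . \tag{15}
$$

*Then the filters (3) solve the problem in Definition 1 with level $\gamma$ and weight $P=\frac1{N\gamma^2}\sum_{i=1}^NX_i^{m_0}$.*

*Proof.* *The gains.* The matrix in (14) has rank $n+\operatorname{rank}(Y_i^k-(X_i^k)^{-1})$. Hence $Y_i^k=(X_i^k)^{-1}$, and the global gains are exactly (9). Over the states $l$ with $\Phi_i(l)=\Phi_i(k)$, the weights $\rho_{il}$ sum to 1 and $B_2(D_i^l)'(E_i^l)^{-1}$ is constant. Therefore

$$
L_i^k-\tilde L_i^{\Phi_i(k)}=\Delta_i^{L,k},\qquad K_{ij}^k-\tilde K_{ij}^{\Phi_i(k)}=\Delta_{ij}^{K,k}.
$$

Conditions (13) say that $\|\Delta_i^{L,k}\|^2<\alpha_i^2$ and $\|\Delta_{ij}^{K,k}\|^2<\beta_{ij}^2$, so (10) holds.

*The mean-square claims.* By Lemmas 1 and 2, $\varphi$ is locally absolutely continuous and

$$
\dot\varphi+\epsilon\varphi+N\,\mathsf E\Psi^\eta(e)\le\gamma^2\,\mathsf E\|d\|^2\quad\text{for almost all }t. \tag{16}
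$$

Also, $\varphi(0)=N\gamma^2\|x_0\|_P^2$ and $\varphi\ge\sigma\,\mathsf E\|e\|^2$, where $\sigma>0$ is the least eigenvalue of any $X_i^k$. If $d\equiv0$, then (16) gives $\varphi(t)\le\varphi(0)\exp(-\epsilon t)$, which proves the exponential bound in (i). For general $d$, integrate (16) over $[0,T]$, discard $\varphi(T)\ge0$, and let $T\to\infty$:

$$
\epsilon\sigma\,\mathsf E\int_0^\infty\|e\|^2dt+N\,\mathsf E\int_0^\infty\Psi^\eta(e)\,dt\le N\gamma^2\mu_P. \tag{17}
$$

This proves (ii) and the first assertion of (iii).

*Convergence with probability 1.* By (17) and the assumptions on the disturbances, almost every sample path has $\|e\|,\|d\|\in L_2[0,\infty)$. On such a path, (5) gives $\dot e\in L_2[0,\infty)$. Thus $\frac{d}{dt}\|e\|^2=2e'\dot e$ is integrable on $[0,\infty)$, and $\|e(t)\|^2$ has a limit as $t\to\infty$. The limit is zero because $\|e\|^2$ is integrable. This completes (i) and (iii). $\square$

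**Remark 1.** Conditions (13)–(15) serve only to produce local gains that satisfy (10). Once (7) and (8) hold, any local gains satisfying (10) give the same conclusions. In particular, the limit formula for conditional expectations that motivates (15) in [12, Lemma 1] plays no part in the argument.

## 5 Conclusions

We have proved the main theorem of [12] with its original design conditions, gains, attenuation level and weight $P$. The algebraic part is one substitution into the main LMI of each node, followed by a sum over the links. The Markov property enters once, through the conditional expectation in Lemma 2. Convergence with probability 1 is a consequence of the mean-square estimate and the growth bound (5), and needs no further use of the storage function.

## 6 Appendix: Proof of Lemma 1

Fix a time and a sample path. The state $k=\eta(t)$ is then fixed, and we omit the superscripts $k$ and $\Phi_i(k)$. Until the last step we also fix a node $i$, and $j$ runs through $\mathbf V_i$.

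**The node as a single channel.** Set

$$
\mathcal C=\operatorname{col}\big(C_i,(H_{ij})_j\big),\qquad
\mathcal D=\operatorname{diag}\big[[D_i\ \ \bar D_i],(G_{ij})_j\big],\qquad
\mathcal B=[B_2\ \ 0],
$$

with the zero block sized so that $\mathcal Bd_i=B_2\xi$. Then $\mathcal R\triangleq\mathcal D\mathcal D'=\operatorname{diag}[E_i,(F_{ij})_j]>0$. The gains $L_i,(K_{ij})_j$ in (9), placed side by side, form the matrix

$$
(\gamma^2X_i^{-1}\mathcal C'+\mathcal B\mathcal D')\mathcal R^{-1}.
$$

The signals multiplying the gains in (4) form the vector $r-h$, where

$$
r=\operatorname{col}\big(r_0,(r_j)_j\big)=\mathcal Ce_i+\mathcal Dd_i,\qquad h=\operatorname{col}\big(0,(H_{ij}e_j)_j\big).
$$

Using the local gains instead of the global ones adds to $\dot e_i$ the terms

$$
u_i=(L_i-\tilde L_i)r_0,\qquad u_{ij}=(K_{ij}-\tilde K_{ij})r_j,\qquad \bar u_{ij}=-(K_{ij}-\tilde K_{ij})H_{ij}e_j .
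$$

Let $g=d_i-\mathcal D'\mathcal R^{-1}\mathcal Dd_i$ be the orthogonal projection of $d_i$ onto $\ker\mathcal D$. Since $\mathcal B\mathcal D'\mathcal R^{-1}h=0$ and $A-\mathcal B\mathcal D'\mathcal R^{-1}\mathcal C=\bar A_i$, equation (4) reads

$$
\dot e_i=f-\gamma^2X_i^{-1}\mathcal C'\mathcal R^{-1}(r-h),\qquad
f\triangleq\bar A_ie_i+\mathcal Bg+u_i+\sum_j(u_{ij}+\bar u_{ij}). \tag{18}
$$

By Pythagoras' theorem,

$$
\|d_i\|^2=\|g\|^2+\|\mathcal Dd_i\|_{\mathcal R^{-1}}^2=\|g\|^2+\|r-\mathcal Ce_i\|_{\mathcal R^{-1}}^2 .
$$

Multiply (18) by $2e_i'X_i$ and use this identity to eliminate $-2e_i'\mathcal C'\mathcal R^{-1}r$. The result is

$$
2e_i'X_i\dot e_i=a_i+\gamma^2\big(\|d_i\|^2-\|g\|^2-\|r\|_{\mathcal R^{-1}}^2\big), \tag{19}
$$

where

$$
a_i\triangleq2e_i'X_if+2\gamma^2e_i'\mathcal C'\mathcal R^{-1}h-\gamma^2\|\mathcal Ce_i\|_{\mathcal R^{-1}}^2 .
$$

**The substitution.** Let $g_0$ be the part of $g$ in the positions of $(\xi,\xi_i)$. We evaluate (8) at

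$$
z=\operatorname{col}\big(e_i,\ g_0,\ u_i,\ (u_{ij})_j,\ (\bar u_{ij})_j,\ (e_j)_j\big).
$$

Here $g_0$ fills the second and third blocks, and the vectors $u_i,u_{ij},\bar u_{ij}$ fill the fourth. Since $[D_i\ \ \bar D_i]g_0=0$,

$$
[N_i'\ \ S_i']\,g_0=X_i\mathcal Bg-X_iB_2D_i'E_i^{-1}[D_i\ \ \bar D_i]\,g_0=X_i\mathcal Bg .
$$

Reading off the other blocks of (8), we obtain

$$
z'\mathcal M_iz=a_i+e_i'\Gamma_ie_i+b_i-\gamma^2\|g_0\|^2-\tau_i\|u_i\|^2-\sum_j\theta_{ij}\|u_{ij}\|^2, \tag{20}
$$

where

$$
\begin{aligned}
b_i\triangleq{}&\Big[2\delta_i\,e_i'X_ie_i-\sum_j\pi_j\,e_j'X_je_j\Big]
+\Big[(p_i+q_i)\|e_i\|^2-2\sum_je_i'e_j\Big]\\
&+\Big[\sum_{m:\,i\in\mathbf V_m}\vartheta_{mi}\beta_{mi}^2\|H_{mi}e_i\|^2-\sum_j\vartheta_{ij}\|\bar u_{ij}\|^2\Big].
\end{aligned}
$$

Conditions (7) are equivalent to $\tau_i\alpha_i^2I<\gamma^2E_i^{-1}$ and $\theta_{ij}\beta_{ij}^2I<\gamma^2F_{ij}^{-1}$. Together with (10), they give

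$$
\tau_i\|u_i\|^2+\sum_j\theta_{ij}\|u_{ij}\|^2\le\gamma^2\|r\|_{\mathcal R^{-1}}^2 .
$$

Moreover, $\|g_0\|\le\|g\|$ and $z'\mathcal M_iz\le0$. Subtracting (20) from (19) therefore yields

$$
2e_i'X_i\dot e_i+e_i'\Gamma_ie_i+b_i\le\gamma^2\|d_i\|^2. \tag{21}
$$

**The sum over the network.** Node $i$ receives on $p_i$ links and transmits on $q_i$ links. Summed over $i$, the three brackets in $b_i$ thus give, respectively,

$$
\sum_i(2\delta_i-q_i\pi_i)\,e_i'X_ie_i=\sum_i\pi_i\,e_i'X_ie_i\ge\epsilon\,e'Xe,
$$

$$
\sum_i\sum_{j\in\mathbf V_i}\big(\|e_i\|^2+\|e_j\|^2-2e_i'e_j\big)=N\Psi(e),
$$

$$
\sum_i\sum_{j\in\mathbf V_i}\vartheta_{ij}\big(\beta_{ij}^2\|H_{ij}e_j\|^2-\|\bar u_{ij}\|^2\big)\ge0 .
$$

The last inequality follows from (10). Hence $\sum_ib_i\ge\epsilon\,e'Xe+N\Psi(e)$, and summing (21) over $i$ proves (11). $\square$
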